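# Finding the Best Gaussian Chirp at a Given Scale: Beating Exhaustive Search Would Speed Up Max-SAT

Claude

*Autonomous unpublished manuscript*

*Abstract*—An $N$-sample signal can be compared with all Gaussian chirps of scale comparable to $N$ in $\mathcal O(N^2\log N)$ operations. We prove that the exponent 2 cannot be lowered in the worst case unless Max-SAT with $n$ variables and polynomially many clauses of any width can be solved in randomized time $\mathcal O(2^{(1-\epsilon)n})$ for some $\epsilon>0$. Even finding a chirp that achieves a fixed fraction of the best correlation, at a cost with a smaller exponent, would give such an algorithm for Max-$k$-SAT, with $\epsilon$ independent of $k$. More generally, for phases of degree $d\ge2$ and scales comparable to $N^\sigma$, $0<\sigma\le1$, we obtain the exponent $1+(d-1)\sigma$, which is that of exhaustive search. The lower bounds persist when all larger scales are added. They do not cover dictionaries that also contain the shortest atoms. The proofs use polynomials with sparse powers to build spike trains on which chirp phases are essentially linear.

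*Index Terms*—Chirp modulation, complexity theory, frequency estimation, matching pursuit, polynomial-phase signals, redundant systems.

## I. INTRODUCTION

MANY methods for analyzing nonstationary signals rest on one operation: finding the chirp that is best correlated with the data. It is the selection step of matching pursuit [1] with chirp atoms [2], [3]. It is also the maximum-likelihood estimator of a chirp in white Gaussian noise [4], and the basic step of coherent searches for accelerated pulsars [5]. For $N$ samples there are about $N^2$ distinguishable linear chirps that respect the Nyquist condition, and most of them are long. The FFT scans them at a cost $\mathcal O(N^2\log N)$.

Much effort has gone into avoiding this scan. Bultan [2] coarsened the chirp rate. Gribonval [3] estimated it from the ridges of the Gabor transform, and reached a cost $\mathcal O(N)$ per atom by settling for a locally optimal choice. Lag products [6] and hierarchical pruning [5] exploit assumptions on the strength of the chirp. Is there a method that is polynomially faster than the scan and finds a nearly best chirp in *every* signal?

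The known hardness results do not answer this question. The NP-hardness of sparse approximation [7], [8] treats the dictionary as part of the input and concerns many atoms at once. Tight lower bounds for decoding [9] likewise let the reduction design the code. Here the dictionary is fixed, one atom is sought, and the problem is solvable in polynomial time. The closest work in spirit relates exhaustive search to the detection of arithmetic progressions [10]. We know of no earlier superlinear lower bound, conditional or not, for chirp selection.

In this work, we show that lowering the exponent of the scan, at any scale $N^\sigma$ and for any degree $d\ge2$ of the phase, would give an exponential speedup of Boolean optimization. Accurate selection would speed up Max-SAT and the satisfiability of bounded-depth circuits with modular gates. Selection within any constant factor, which is all that the weak form of matching pursuit [1] requires, would speed up Max-$k$-SAT uniformly in $k$.

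The strong exponential time hypothesis and several related conjectures were reported false in October 2026 [11]–[13], and we assume none of them. Our theorems are unconditional implications. They are lower bounds as long as the algorithms in their conclusions do not exist, and we know of no such algorithms.

Section II defines the dictionaries and states the results. Section III constructs the signals. Sections IV and V encode Boolean problems in them, for accurate and weak selection respectively, and Section VI completes the proofs. Section VII discusses the scope of the results.

## II. SELECTION IN A DICTIONARY OF GAUSSIAN CHIRPS

### A. The Atoms and Their Number

Write $e(\theta)=\exp(2\pi i\theta)$, and let $|\theta|_{\mathbb T}$ be the distance from $\theta$ to $\mathbb Z$. Fix $d\ge2$. A *phase* is a real polynomial $\phi(t)=\sum_{r=1}^d c_rt^r$. The atoms are

$$g_{(s,u,\phi)}[t]=\pi^{-1/4}s^{-1/2}\exp\left[-\frac{(t-u)^2}{2s^2}\right]e(\phi(t-u)),\qquad t=0,\dots,N-1. \tag{1}$$

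The parameters are sampled as $s\in a^{\mathbb Z}$, $u\in s\Delta_0\mathbb Z\cap[0,N)$, and $c_r\in s^{-r}\Delta_r\mathbb Z$, with fixed constants $a>1$ and $\Delta_r>0$ that are computable in polynomial time. We impose the Nyquist condition $|\phi'(t)|\le1/2$ for $|t|\le s/2$. For $d=2$, these are the atoms of the dictionary $\mathcal D^+$ of [3].

Fix $0<\sigma\le1$ and $0<\rho\le1/a$. Let $\mathcal D_\sigma$ consist of the atoms with $\rho N^\sigma\le s\le N^\sigma$, and $\mathcal D_{\ge\sigma}$ of those with $\rho N^\sigma\le s\le N$. At scale $s$, there are $\Theta(N/s)$ positions and $\Theta(s^d)$ phases. Thus $\mathcal D_\sigma$ has $\Theta(N^\nu)$ atoms, where

$$\nu=1+(d-1)\sigma. \tag{2}$$

The FFT computes all their correlations in time $N^{\nu+o(1)}$. For $d=2$, the dictionary $\mathcal D_1$ contains all but a fraction $\mathcal O(\rho)$ of the atoms of $\mathcal D^+$.

### B. Cost of the Selection

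An *$\alpha$-selection* in $\mathcal D$ is an algorithm that receives $x\in\mathbb C^N$, with $\mathcal O(\log N)$ bits per sample, and returns an atom $g\in\mathcal D$. With probability at least $2/3$, this atom must satisfy

$$|\langle x,g\rangle|\ge\alpha\max_{g'\in\mathcal D}|\langle x,g'\rangle|. \tag{3}$$

All algorithms below may be randomized. For a multilinear integer polynomial $\Phi$, given by its monomials, $\|\Phi\|_1$ is the sum of the absolute values of its coefficients. In both theorems, $\mathcal D$ is either $\mathcal D_\sigma$ or $\mathcal D_{\ge\sigma}$, and $0<\epsilon\le\nu-1$.

**Theorem 1:** Suppose that, for some $\delta>0$, there is a $(1-N^{-\delta})$-selection in $\mathcal D$ of cost $\mathcal O(N^{\nu-\epsilon})$. Then the maximum over $\{0,1\}^n$ of every $\Phi$ with $\deg\Phi\le n^{1/5}$ and $\|\Phi\|_1\le2^{n^{1/3}}$ can be computed in time $\mathcal O(2^{(1-\epsilon/(2\nu))n})$.

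**Theorem 2:** Suppose that, for some constant $0<\alpha\le1$, there is an $\alpha$-selection in $\mathcal D$ of cost $\mathcal O(N^{\nu-\epsilon})$. Then, for every fixed $k$, the maximum over $\{0,1\}^n$ of every $\Phi$ with $\deg\Phi\le k$ and $\|\Phi\|_1\le n^{\mathcal O(1)}$ can be computed in time $\mathcal O(2^{(1-\epsilon/(2\nu))n})$. In particular, this bound holds for Max-$k$-SAT, with an exponent independent of $k$.

**Corollary 1:** Under the assumption of Theorem 1, the following problems with $n$ variables can be solved in time $\mathcal O(2^{(1-\epsilon/(3\nu))n})$:

1. Max-SAT, and hence CNF-SAT, with polynomially many clauses of any width;
2. satisfiability of polynomial-size $\mathrm{ACC}^0$ circuits of any fixed depth and modulus.

*Proof:* For 1), we use Schuler's branching [14] with $\kappa=\lfloor n^{1/5}\rfloor$. While some remaining clause has more than $\kappa$ literals, choose $\kappa$ of them. In one branch, require that one of them be true, count the clause as satisfied, and remove it. In the other, set them all to false.

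With $m$ clauses, a path has at most $m$ steps of the first kind and $n/\kappa$ of the second, so there are $2^{o(n)}$ leaves. At each leaf, apply Theorem 1 to the number of satisfied clauses minus $m+1$ times the number of violated requirements.

For 2), such a circuit can be rewritten in quasipolynomial time as $h(\Phi)$. Here $\Phi$ has polylogarithmic degree and quasipolynomial $\|\Phi\|_1$, and the Boolean-valued function $h$ is computable in quasipolynomial time [15], [16]. Maximize $-(\Phi-c)^2$ for each possible value $c$ with $h(c)=1$. ∎

## III. SPIKE TRAINS SEEN THROUGH CHIRP ATOMS

A *spike train* $X$ is a finite list of real times $t_h$ with complex weights $b_h$. Its *mass* is $\sum|b_h|$, and its response to a phase is

$$F_X(\phi)=\sum_h b_h\,e(\phi(t_h)).$$

Along an arithmetic progression of times, $\phi$ has a linear part, which we use to read information about $\phi$. Its other parts are a nuisance. We look for progressions whose linear parts read nearly all the digits of $c_1,\dots,c_d$, while the nuisance depends on so few digits that they can be enumerated.

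### A. Polynomials with Sparse Powers

Polynomials whose powers have far fewer terms than they do go back to Rényi and Erdős [17] for squares, and to Coppersmith and Davenport [18] for general powers. Appendix A proves the form of their result that we need.

**Lemma 1:** For every $\eta>0$, there are $D\ge1/\eta$ and $f(z)=\sum_{i<D}f_iz^i$ with the following properties. All $f_i$ are nonzero real algebraic numbers, $f_{D-1}>0$, and each of $f^2,\dots,f^d$ has at most $\eta D$ nonzero coefficients.

Fix a rational $0<\eta\le1/10$ and such an $f$, and put $E=dD$. For a large integer $Q$, set

$$V=\lceil Q^\eta\rceil,\quad B=QV^7,\quad T=B^D,\quad H=Q^{4d+12}. \tag{4}$$

Call a phase *slow* if $|c_r|\le HT^{1-r}$ for all $r$. Call a pair of integers $(v,j)$ *admissible* if $v\ge1$, $v^E\le V$, and $0\le j\le Q$.

From now on, $C$ and the constants in $\mathcal O(\cdot)$ may depend on all fixed parameters, with one exception: **in terms written $\mathcal O(\eta)$, the constant depends only on $d$.** Limits are taken as $Q\to\infty$.

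### B. A Ridge Identity

Define

$$t_{v,j}=v^DT+jf(vB),\qquad Y_\phi(v)=f(vB)\,\phi'(v^DT). \tag{5}$$

For admissible pairs and large $Q$, we have $0\le t_{v,j}\le HT$. The function $Y_\phi(v)=\sum_{m<E}y_mv^m$ is a polynomial, with coefficients

$$y_{(r-1)D+i}=rc_rT^{r-1}f_iB^i,\qquad 1\le r\le d,\quad 0\le i<D. \tag{6}$$

**Lemma 2:** There is a list $\mathcal A$ of at most $d^3\eta D$ times in $[0,HT]$ such that, for every phase $\phi$,

$$\phi(t_{v,j})=jY_\phi(v)+\sum_{\tau\in\mathcal A}\mu_\tau(v,j)\,\phi(\tau). \tag{7}$$

The $\mu_\tau$ are integer polynomials that do not depend on $\phi$ and have no term of degree one in $j$. For admissible pairs, $\sum_\tau|\mu_\tau(v,j)|\le Q^{d+1}$.

*Proof:* The binomial formula gives

$$\phi(t_{v,j})=\sum_{r=1}^d\sum_{m=0}^r\binom rm c_r(v^DT)^{r-m}j^mf(vB)^m.$$

The terms with $m=1$ add up to $jY_\phi(v)$. Expand the others into terms $\binom rm j^mv^{D(r-m)+i}\,c_rw$, where $w$ is $T^{r-m}B^i$ times a nonzero coefficient of $f^m$, that of $z^i$. There are at most $d^2\eta D$ such terms. In each, $|w|\le CT^r$ and the exponent of $v$ is at most $E$.

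For each term, let $\tau=(|w|/d!)^{1/r}$ and put $\tau,2\tau,\dots,d\tau$ in $\mathcal A$. By Newton's interpolation formula, $d!$ times any coefficient of the polynomial $h\mapsto\phi(h\tau)$ is a fixed integer combination of its values at $0,\dots,d$. Since $\phi(0)=0$, the number $c_rw=\pm d!\,c_r\tau^r$ is such a combination of $\phi(\tau),\dots,\phi(d\tau)$. This proves (7), with $\sum|\mu_\tau|\le CQ^dV\le Q^{d+1}$. ∎

A *guess* is a vector $\psi\in\{0,1/H,\dots,(H-1)/H\}^{\mathcal A}$. Given a guess, write $\theta_\tau=\phi(\tau)-\psi_\tau$. By (7), a spike at $t_{v,j}$ with weight $e(-\sum_\tau\mu_\tau(v,j)\psi_\tau)$ has response

$$\chi_{v,j}(\phi)=e\Big(jY_\phi(v)+\sum_\tau\mu_\tau(v,j)\theta_\tau\Big). \tag{8}$$

**Lemma 3:** For every real polynomial $Y$ of degree less than $E$, there are a slow phase and a guess such that $|\theta_\tau|_{\mathbb T}\le1/H$ for all $\tau$, and $\chi_{v,j}=e(jY(v))+\mathcal O(V^{-6})$ for all admissible pairs.

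*Proof:* Fix $r$. Choose $\beta_i\in[0,|f_i|^{-1}B^{-i})$ successively for $i=0,\dots,D-1$, so that $(\beta_0+\dots+\beta_i)f_iB^i$ agrees modulo 1 with the coefficient of $v^{(r-1)D+i}$ in $Y$. Adding the later $\beta_{i'}$ changes this product by $\mathcal O(1/B)$.

Set $rc_rT^{r-1}=\sum_i\beta_i$. The resulting phase is slow. By (6), $|jY_\phi(v)-jY(v)|_{\mathbb T}\le CQV/B=CV^{-6}$. Finally, let $\psi_\tau$ be $\phi(\tau)$ rounded modulo 1. The sum in (8) is then within $Q^{d+1}/H\le V^{-6}$ of an integer. ∎

### C. From Spike Trains to Signals

A *$Q$-train* is a spike train with times in $[0,HT]$ and mass at most $2H/Q$. Let $\Gamma(X)$ be the supremum of $|F_X|$ over all phases, and $\Gamma_0(X)$ the supremum over slow phases. Put

$$S_0=H^{4d+4}T,\quad N=\lceil S_0^{1/\sigma}\rceil,\quad S=N^\sigma,\quad K=\max\{1,\lfloor N/(2HS)\rfloor\}. \tag{9}$$

Let $s_0$ be the smallest scale of $\mathcal D$, and write $\operatorname{cor}(x,g)=\pi^{1/4}s_0^{1/2}|\langle x,g\rangle|$. The next lemma is proved in Appendix B.

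**Lemma 4:** Given at most $K$ $Q$-trains $X_k$, one can build a random signal $x\in\mathbb C^N$ such that, with probability at least $1-\exp(-Q)$,

$$\max_k\Gamma_0(X_k)-o(1)\le\max_{g\in\mathcal D}\operatorname{cor}(x,g)\le\max\{1,\max_k\Gamma(X_k)\}+o(1). \tag{10}$$

The samples have $\mathcal O(\log N)$ bits. Up to logarithmic factors, the cost is $N$ plus $H$ times the number of spikes.

For a problem with $n$ Boolean variables, we will always choose

$$2^{n/E}\le Q\le2^{(1+2\eta)n/E}. \tag{11}$$

Since $1/D\le\eta$, the numbers $Q$ and $H$, and the number $H^{|\mathcal A|}$ of guesses, are then all at most $2^{\mathcal O(\eta)n}$. Moreover,

$$2^{n/d}\le S_0\le2^{(1+\mathcal O(\eta))n/d}. \tag{12}$$

## IV. ACCURATE SELECTION

**Proposition 1:** For large $n$, there are $Q$ satisfying (11) and $W\ge Q$ with the following property. Given $\Phi$ in $n$ variables with $\deg\Phi\le n^{1/4}$ and $\|\Phi\|_1\le2^{\sqrt n}$, one can list in time $2^{\mathcal O(\eta)n}$ a family of $Q$-trains for which both $\max_X\Gamma(X)$ and $\max_X\Gamma_0(X)$ equal $W+\max\Phi+o(1)$.

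The proof occupies this section.

### A. Storing the Variables

Let $\kappa=\lfloor n^{1/4}\rfloor$. Choose a prime $A\in[2\kappa/\eta,4\kappa/\eta]$, and let $b=\lceil n/(EA^3)\rceil=\Theta(n^{1/4})$. Assign distinct primes $p_l\in(2^b,2^{b+1})$ to the points $l\in\mathbb F_A^3$. Their product $Q$ satisfies (11).

An *array* $\mathbf z$ has $E$ symbols $z_{l,1},\dots,z_{l,E}\in\{0,\dots,p_l-1\}$ at each point $l$. We identify the $n$ variables with distinct bits among the lowest $b$ bits of the symbols.

One spike will be able to read only one symbol at each point. We remove this restriction with a batch code [19] made of lines, in the spirit of [20]. Consider the lines of $\mathbb F_A^3$ in $2\kappa$ fixed directions of the form $(1,h,h^2)$. Any three of these directions are linearly independent.

*For any points $l_1,\dots,l_\kappa$, not necessarily distinct, there are such lines $L_m\ni l_m$ for which the sets $L_m\setminus\{l_m\}$ are disjoint.*

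To see this, choose the lines in turn. An earlier line that contains $l_m$ excludes only itself. An earlier line that misses $l_m$ spans a plane with it, and so excludes at most two directions. Fewer than $2\kappa$ directions are excluded in all.

Now enumerate proposed values for all the sums $\sum_{l\in L}z_{l,i}\bmod2^b$. There are $2\kappa A^2$ lines, so the number of proposals is $2^{2\kappa A^2Eb}\le2^{\eta n+o(n)}$.

For each proposal, define a real function $\Psi(\mathbf z)$ as follows. For each monomial of $\Phi$, choose disjoint punctured lines for the symbols that it uses. Evaluate the monomial after replacing each such symbol by the proposed sum minus the symbols with the same index $i$ on its punctured line, modulo $2^b$. Add these terms with their coefficients, and subtract $2\|\Phi\|_1+1$ for every proposed sum that is wrong.

If all the sums are right, $\Psi(\mathbf z)$ is the value of $\Phi$ at the stored assignment. Otherwise, $\Psi(\mathbf z)<-\|\Phi\|_1$. Hence

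$$\max\Psi\le\max\Phi,\quad\text{with equality for some proposal.} \tag{13}$$

Every term of $\Psi$, including each penalty, involves at most $\kappa A$ points and only one symbol at each.

### B. Reading the Variables

Let $Z$ be a polynomial of degree less than $E$ that takes integer values on $\mathbb Z$. It defines the array $z_{l,i}=Z(i)\bmod p_l$. Every array arises in this way, by interpolation and the Chinese remainder theorem. Since $(E-1)!\,Z$ has integer coefficients and $p_l>E$, we have $Z(v)\equiv z_{l,i}\pmod{p_l}$ whenever $v\equiv i\pmod{p_l}$.

Expand each term of $\Psi$ in characters $\prod_{l\in I}e(j_lz_{l,i_l}/p_l)$, where $|I|\le\kappa A$. Choose $1\le v\le\prod_{l\in I}p_l$ with $v\equiv i_l\pmod{p_l}$ for all $l\in I$. Choose $0\le j<Q$ with $j/Q\equiv\sum_l j_l/p_l\pmod 1$. The character then equals $e(jZ(v)/Q)$. Therefore

$$\Psi(\mathbf z)=\sum_h b_h\,e\big(j_hZ(v_h)/Q\big). \tag{14}$$

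The number of terms, the sum $\sum|b_h|$, and all the $v_h^E$ are at most $2^{\mathcal O(n^{3/4})}$. For large $n$, they are at most $V$.

### C. The Spike Train

For each proposal and each guess, form the train with response $F=W_0+G$, where

$$G=W_1\sum_{\tau\in\mathcal A}e(\theta_\tau)+W_2\sum_{v=1}^E\chi_{v,Q}+\sum_hb_h\chi_{v_h,j_h}, \tag{15}$$

and $W_0=Q^{4d+11}$, $W_1=Q^{2d+5}$, $W_2=V^5$. The term $W_0$ comes from a spike at time 0. This is a $Q$-train. Since $|G|\le CW_1$,

$$|F|=W_0+\Re G+\mathcal O(|G|^2/W_0)=W_0+\Re G+o(1).$$

Put $W=W_0+W_1|\mathcal A|+W_2E$.

Consider an arbitrary phase. Let $\theta=\max_\tau|\theta_\tau|_{\mathbb T}$ and $\zeta=\max_{1\le v\le E}|QY_\phi(v)|_{\mathbb T}$. By (8), replacing every $\chi_{v,j}$ by $e(jY_\phi(v))$ changes $G$ by at most

$$2\pi Q^{d+1}(EV^5+V)\theta\le Q^{d+2}\theta.$$

Let $Z$, of degree less than $E$, interpolate the integers nearest to $QY_\phi(1),\dots,QY_\phi(E)$. It takes integer values on $\mathbb Z$, and Lagrange's formula gives $|QY_\phi(v_h)-Z(v_h)|\le CV\zeta$. After the replacement, the last sum in (15) is thus within $CV^2\zeta$ of (14).

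Using (13) and $\cos2\pi y\le1-8|y|_{\mathbb T}^2$, we obtain

$$|F|\le W+\max\Phi+(Q^{d+2}\theta-8W_1\theta^2)+(CV^2\zeta-8W_2\zeta^2)+o(1).$$

The two parentheses are at most $1/(32Q)$ and $\mathcal O(1/V)$. Hence $\Gamma(X)\le W+\max\Phi+o(1)$ for every train.

Conversely, take a proposal and a polynomial $Z$ that attain equality in (13), and apply Lemma 3 to $Y=Z/Q$. For the resulting slow phase and guess,

$$F=W+\max\Phi+\mathcal O(W_1/H+V^{-1}).$$

This proves Proposition 1. ∎

## V. WEAK SELECTION

The weights in (15) make the relative gap very small. To obtain a large gap, we use a bounded number of tests, such that a solution passes all of them and nothing passes more than a small fraction when there is no solution. Enumerating short certificates for such tests is an idea from distributed probabilistically checkable proofs [21]. The next lemma is proved in Appendix C.

**Lemma 5:** Fix $k$ and $\gamma>0$. There are constants $P$ and $L\ge1/\gamma$, and integers $R=R(n)$ with $2^{n/E}\le R\le Cn2^{(1+\eta)n/E}$, such that the following holds for large $n$. Given $\Phi$ of degree at most $k$ with $\|\Phi\|_1\le n^{\mathcal O(1)}$, one can compute in time $Rn^{\mathcal O(1)}$ a family of $n^{\mathcal O(1)}$ tuples $(\mathcal Z_1,\dots,\mathcal Z_L)$ of subsets of $\{0,\dots,R-1\}$ with these properties.

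1. If $\Phi$ has a zero in $\{0,1\}^n$, there are a tuple and an integer polynomial $U$ of degree less than $E$ with $U(P^i)\in\mathcal Z_i$ for all $i$.
2. If it has none, then for every tuple and every real polynomial $Y$ of degree less than $E$, at most $\gamma L$ indices $i$ admit a $z\in\mathcal Z_i$ with
$$|Y(P^i)-z/R|_{\mathbb T}\le1/(\sqrt n\,R). \tag{16}$$

The tests must also withstand phases for which the guess is wrong. For a real polynomial $p$, write $\operatorname{Av}(p)=Q^{-1}\sum_{j=0}^{Q-1}e(p(j))$. We use the following consequence of the quantitative Weyl theorem [22, Prop. 4.3]. For every $d$ and $\beta>0$, there are positive integers $q_0$ and $C_0$ such that, for large $Q$ and $\deg p\le d$,

$$|\operatorname{Av}(p)|\ge\beta\ \Longrightarrow\ |q_0\,p'(0)|_{\mathbb T}\le C_0/Q. \tag{17}$$

**Proposition 2:** Fix $k$, $0<\gamma\le1/10$, and $C_1$. For large $n$, there is $Q$ satisfying (11) with the following property. Given $\Phi$ as in Lemma 5, one can list in time $2^{\mathcal O(\eta)n}$ a random family of $Q$-trains such that, with probability at least $1-2^{-C_1n}$:

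1. if $\Phi$ has a zero in $\{0,1\}^n$, then some train has $\Gamma_0(X)\ge L/2$;
2. otherwise, every train has $\Gamma(X)\le4\gamma L$.

*Proof:* Let $\beta>0$ be a small constant, chosen below. Take $q_0$ from (17), and put $Q=q_0nR$. For each tuple, make $n^2Q$ independent trials. In a trial, draw independent variables $\omega_{i,z}$ for $z\in\mathcal Z_i$. Each takes the values $+1$ and $-1$ with probability $Q^{-1/L}/2$ apiece, and is otherwise 0.

For each trial and each guess, form the train with response $F=\sum_{i=1}^LG_i$, where

$$G_i=\sum_{z\in\mathcal Z_i}\frac{\omega_{i,z}}Q\sum_{j=0}^{Q-1}e(-jnz/Q)\,\chi_{P^i,j}=\sum_{z\in\mathcal Z_i}\omega_{i,z}\,a_z(p_i). \tag{18}$$

Here $a_z(p)=\operatorname{Av}(j\mapsto p(j)-jnz/Q)$, and $p_i(j)$ is the argument of $e$ in (8) for $v=P^i$. By Lemma 2, $p_i$ has degree at most $d$ and $p_i'(0)=Y_\phi(P^i)$, whatever the guess. The mass is at most $LQ$. Parseval's identity gives $\sum_z|a_z(p)|^2\le1$.

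*Small terms.* Round the coefficients of $p_i$, modulo 1, to multiples of $Q^{-d-3}$. This changes $G_i$ by $\mathcal O(Q^{-2})$ and leaves $Q^{(d+1)(d+3)}$ possible polynomials. For one of them, call a term *small* if $|a_z|<\beta$. We bound the sum $\Sigma$ of the small terms by Bennett's argument.

For real $y$ with $|y|\le\beta$, we have $\cosh\lambda y-1\le(y/\beta)^2\exp(\lambda\beta)$ when $\lambda>0$. Choosing $\exp(\lambda\beta)=Q^{1/L}$ gives

$$\mathbb E\exp(\lambda\Re\Sigma)\le\prod_z\big(1+\beta^{-2}|a_z|^2\big)\le\exp(\beta^{-2}).$$

Consequently,

$$\mathbb P(\Re\Sigma>\gamma)\le\exp(\beta^{-2})\,Q^{-\gamma/(L\beta)}.$$

The same bound holds for $-\Re\Sigma$ and $\pm\Im\Sigma$. Take a union bound over the tuples, trials, indices $i$, and rounded polynomials. Since $Q\ge2^{n/E}$, a small enough constant $\beta$ ensures that $|\Sigma|\le2\gamma$ in all cases, except with probability $2^{-C_1n-1}$. This event covers all phases and guesses at once, and we assume that it holds.

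*No zero.* Suppose that the term $z$ of $G_i$ is not small. By (17), allowing for the rounding,

$$|q_0Y_\phi(P^i)-z/R|_{\mathbb T}\le(C_0+1)/Q\le1/(\sqrt n\,R).$$

For each $i$, at most one $z$ satisfies this inequality. By Lemma 5 applied to $q_0Y_\phi$, it holds for at most $\gamma L$ indices $i$. Since $|a_z|\le1$, we get $|F|\le\gamma L+2\gamma L+o(1)\le4\gamma L$.

*A zero.* Take the tuple and the polynomial $U$ from Lemma 5, and set $z_i=U(P^i)$. A trial has $\omega_{i,z_i}=1$ for all $i$ with probability $2^{-L}/Q$. Some trial therefore has this property, except with probability at most $\exp(-2^{-L}n^2)$.

Apply Lemma 3 to $Y=nU/Q$. It gives a slow phase and a guess with $a_{z_i}(p_i)=1+o(1)$ for every $i$. By Parseval's identity, all other terms are small. Hence $\Re G_i\ge1-2\gamma-o(1)\ge1/2$ for every $i$. ∎

## VI. COUNTING THE OPERATIONS

We now prove Theorems 1 and 2. Given $\Phi$ in $n$ variables, let $n'=\lceil d\sigma n/\nu\rceil$. Substitute all possible values for the other $n''=n-n'\le(1-\sigma)n/\nu$ variables.

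For Theorem 1, apply Proposition 1 to each of the $2^{n''}$ resulting polynomials in $n'$ variables. They satisfy its hypotheses for large $n$.

For Theorem 2, it is enough to decide whether $\Phi-c$ has a zero, for each of polynomially many integers $c$. Apply Proposition 2 to each restriction of $\Phi-c$, with $\gamma=\alpha/10$ and with $C_1$ so large that $C_1n'\ge2n$.

In either case, we obtain $2^{n''+\mathcal O(\eta)n}$ trains with a common $Q$. By (9) and (12), applied with $n'$,

$$2^{n/\nu}\le N\le C\,2^{(1+\mathcal O(\eta))n/\nu},\qquad K\ge2^{n''}/(4H).$$

Lemma 4 therefore packs all the trains into $2^{\mathcal O(\eta)n}$ signals, and (10) holds for all of them with probability $1-o(1)$.

Run the selection $n$ times on each signal. Compute $\operatorname{cor}(x,g)$ for each returned atom, to accuracy $o(1)$ and at a cost $N^{1+o(1)}$. Let $M$ be the largest value found. With probability $1-\mathcal O(3^{-n})$, at least one run satisfies (3) on the signal whose best correlation is largest.

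In Theorem 1, choose $\eta$ so small that $\delta/\eta>4d+11$. Since $N\ge Q^D$, we then have $N^{-\delta}W=o(1)$. Thus $M=W+\max\Phi+o(1)$, and rounding gives $\max\Phi$.

In Theorem 2, $M\ge\alpha L/2-o(1)=5\gamma L-o(1)$ if there is a zero, and $M\le4\gamma L+o(1)$ otherwise. This decides the question.

Since $\nu-\epsilon\ge1$ and $2^{n''}\le N$, the total cost is

$$\mathcal O\big(2^{\mathcal O(\eta)n}N^{\nu-\epsilon}\big)=\mathcal O\big(2^{(1-\epsilon/\nu+\mathcal O(\eta))n}\big).$$

The constant in $\mathcal O(\eta)$ depends only on $d$. A small enough $\eta$, chosen independently of $k$, proves both theorems. ∎

## VII. COMMENTS

When $\sigma=1$, each signal holds one train, and the proof in Appendix B also works with the constant window on $[0,N)$. Its upper bound never uses the sampling of the $c_r$. The theorems thus apply, with $\nu=d$, to maximizing $|\sum_tx[t]e(-\phi(t))|$ over all phases with $|\phi'|\le1/2$ on $[0,N]$. This is maximum-likelihood estimation of a polynomial phase.

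We have not proved a lower bound for a single selection in the whole of $\mathcal D^+$, with scales down to one sample. Our signals consist of short pulses, so a short atom would win that selection. The theorems do apply to any method that finds the best chirp at each scale, and to any pursuit in $\mathcal D_{\ge\sigma}$. For $\mathcal D_{\ge\sigma}$ with $\sigma<1$, we do not claim that the exponent $\nu$ is tight.

The results concern worst-case signals. They do not limit fast methods for strong chirps, and they leave open the cost of finding one weak chirp in random noise. They also say nothing about savings of a factor $N^{o(1)}$.

## VIII. CONCLUSION

For chirps of degree $d\ge2$ at scale $N^\sigma$, the worst-case cost of accurate selection has the same exponent as the number of atoms, unless Max-SAT admits an exponential speedup. The same holds for selection within any constant factor, unless Max-$k$-SAT admits a speedup that is uniform in $k$. Under these assumptions, a method that selects among long linear chirps in time $\mathcal O(N^{2-\epsilon})$ must either restrict the signals or give up every constant optimality factor.

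## APPENDIX A
## PROOF OF LEMMA 1

Put $c=d^3$, $b=10c$, and $p=b-d$. For $2\le m\le d$, $0\le q<m$, and $0\le v<d$, define

$$r_m=2c+(m-2)d^2,\qquad i(m,q,v)=r_m+qd+v.$$

These indices are distinct and form a set $I\subset[2c,3c)$. Let $J(z)=\sum_{0\le i<b,\ i\notin I}z^i$, and consider

$$R(z)=1+z^p+\lambda J(z)+\sum_{i\in I}u_iz^i.$$

For every $i=i(m,q,v)$, we require that the coefficient of $z^{i+qp}$ in $R^m$ vanish. Note that $i+qp=r_m+v+qb$.

At $\lambda=0$ and $u=0$, these equations hold because $0<i<p$. Since $i-p<0$ and $i+p\ge b$, the linear part of the $i$th equation is $m\binom{m-1}{q}u_i$. The implicit function theorem gives a solution with $u=\mathcal O(\lambda^2)$. At second order,

$$m\binom{m-1}{q}u_i=-\binom m2\lambda^2\,[z^{i+qp}]\big((1+z^p)^{m-2}J^2\big)+\mathcal O(\lambda^3),$$

where $[z^h]$ extracts a coefficient.

The polynomial $J^2$ has nonnegative coefficients. Its coefficient at $i$ is positive, because $i$ is a sum of two indices below $2c$. So is its coefficient at $i+p=(i+c)+(p-c)$, because both summands lie in $[3c,b)$. The first fact covers $q\le m-2$, and the second covers $q=m-1$. Thus all $u_i$ are nonzero for small rational $\lambda>0$. They are algebraic, since they form a nondegenerate solution of a rational polynomial system.

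Set $f(z)=\prod_{l<h}R(z^{b^l})$ and $D=b^h$. All $D$ coefficients of $f$ are nonzero, and the leading one is positive.

Every exponent of $f^m$ has the form $\sum_{l<h}n_lb^l$, where $0\le n_l\le m(b-1)$ and $n_l\bmod b\notin[r_m,r_m+d)$. When this sum is written in base $b$, every carry lies in $[0,m-1]$. None of its lowest $h$ digits can therefore equal $r_m+d-1$. As the exponent is below $mb^h$, the polynomial $f^m$ has at most $d(b-1)^h$ terms. Take $h$ large. ∎

## APPENDIX B
## PROOF OF LEMMA 4

Let $\Lambda=S/(H^4T)\ge H^{4d}$. Choose sampled positions $u_1=0,u_2,\dots$ at scale $s_0$, with consecutive gaps in $[HS,2HS]$. Multiply each train by an independent random sign.

For each spike $(t,b)$ of $X_k$, add $\bar b/H$ to $H$ consecutive samples. The first of these is a nonnegative integer $u_k+t'$ with $|t'-\Lambda t|\le1$. The samples used by $X_k$ lie in $[0,N)$ and within $2S/H^3$ of $u_k$. Rounding the signal to multiples of $N^{-2}$ changes every normalized correlation by $o(1)$.

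*One train.* Consider an atom $(s,u,\phi)$ with $s\ge s_0$, and put $r_k=|u-u_k|/s$. On the samples of $X_k$, its Gaussian factor equals

$$\exp(-r_k^2/2)+\mathcal O\big(H^{-3}\exp(-r_k^2/4)\big).$$

Write $\phi(u_k+y-u)=\text{const}+my+\phi_k(y)$, where $m\in\mathbb Z$, $\phi_k(0)=0$, and $\xi=\phi_k'(0)\in[-1/2,1/2]$. When $u_k+y$ is an integer, the first two terms contribute only a constant factor of modulus one.

The Nyquist condition gives $|c_r|\le Cs^{1-r}$. Hence $|\phi_k''|\le C(1+r_k)^d/s$ for $|y|\le2S/H^3$. For $0\le h<H$, it follows that

$$\phi_k(t'+h)=\phi_k(\Lambda t)+(t'-\Lambda t+h)\xi+\mathcal O\big((1+r_k)^dH^{-2}\big).$$

Let $\Delta(\xi)=H^{-1}\sum_{h<H}e(h\xi)$. We have $|\Delta(\xi)|\le1$ and $|\xi\Delta(\xi)|\le1/(2H)$. Therefore

$$\frac1H\sum_{h<H}e(\phi_k(t'+h))=\Delta(\xi)\,e(\phi_k(\Lambda t))+\mathcal O\big((1+r_k)^d/H\big).$$

Sum over the spikes, whose mass is at most $2H/Q$. The contribution of $X_k$ to the normalized inner product has modulus

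$$B_k=\sqrt{s_0/s}\,\Big(\exp(-r_k^2/2)\,\big|\Delta(\xi)F_{X_k}(\phi_k(\Lambda\,\cdot))\big|+\mathcal O\big(Q^{-1}\exp(-r_k^2/4)\big)\Big). \tag{19}$$

*Upper bound.* Let $G=\max\{1,\max_k\Gamma(X_k)\}\le H$. If $s\le S\sqrt H$, the positions $u_k/s$ are separated by at least $\sqrt H$. All trains but the nearest then contribute $\mathcal O(H\exp(-H/16))$ in total, and (19) bounds the correlation by $G+o(1)$.

If $s>S\sqrt H$, then (19) gives

$$\sum_kB_k^2\le CG^2\,\frac Ss\Big(1+\frac s{HS}\Big)\le CG^2/\sqrt H.$$

By Hoeffding's inequality for the random signs, the correlation exceeds $G$ with probability at most $4\exp(-\sqrt H/C)$. A union bound over the $Q^{\mathcal O(1)}$ atoms proves the upper bound in (10).

*Lower bound.* Let $\phi$ be slow. The coefficient of $y^r$ in $\phi(y/\Lambda)$ has modulus at most $HT^{1-r}\Lambda^{-r}\le H^{-3}S^{1-r}$. Round these coefficients to the grids at scale $s_0$. The resulting phase satisfies the Nyquist condition and has $\xi=\mathcal O(H^{-3})$. It differs from $\phi(y/\Lambda)$ by $\mathcal O(H^{-3})$ for $|y|\le2S/H^3$.

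For the atom with this phase, scale $s_0$, and position $u_k$, (19) gives $B_k=|F_{X_k}(\phi)|+o(1)$. The other trains contribute $o(1)$. ∎

## APPENDIX C
## PROOF OF LEMMA 5

*Digits.* Choose a constant $b$ so large that $P=(E+2)!\,2^b\le2^{(1+\eta)b}$. Let $\ell=\lceil n/(bE)\rceil$, and store the variables in the bits of digits $X_{m,l}\in\{0,\dots,2^b-1\}$, for $0\le m<E$ and $0\le l<\ell$.

Each bit is a fixed rational polynomial in its digit. Substituting these polynomials in $\Phi$ and clearing denominators gives an integer polynomial $\tilde\Phi$. Set

$$\Omega(X)=\tilde\Phi(X)^2+\sum_{m,l}\ \prod_{0\le v<2^b}(X_{m,l}-v)^2.$$

This polynomial has a real zero exactly when $\Phi$ has a Boolean zero. Its coefficients have size $n^{\mathcal O(1)}$, and its degree is at most a constant $\kappa\ge2$.

By Szemerédi's theorem [23], we can choose $L\ge1/\gamma$ so that every subset of $\{1,\dots,L\}$ with more than $\gamma L$ elements contains an arithmetic progression of length $E^\kappa$. Put $R=nP^{\ell+EL}$.

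With $X_m(w)=\sum_lX_{m,l}w^l$, consider the discrete projections of the array of digits, as in tomography [24]:

$$Z_i(w)=\sum_{m<E}w^{im}X_m(w),\qquad1\le i\le L. \tag{20}$$

Call a polynomial *legal* if its degree is below $\ell+EL$ and its coefficients are integers in $[0,E2^b)$. Projections of digit arrays are legal. A legal $Z$ is determined by the integer $Z(P)<R/n$.

*An additive formula for $\Omega$.* Let $\Pi=\{i_0+jq:0\le j<E^\kappa\}$ be a progression in $\{1,\dots,L\}$. We claim that there are integer-valued functions $\Theta_{\Pi,i}$ on legal polynomials, of size $n^{\mathcal O(1)}$ and computable in polynomial time, such that

$$\Omega(X)=\sum_{i\in\Pi}\Theta_{\Pi,i}(Z_i). \tag{21}$$

The formula is to hold whenever $X_m\in\mathbb Q(w)$ and legal $Z_i$ satisfy (20) for $i\in\Pi$. In that case, $X_{m,l}$ denotes the coefficient of $w^l$ in the Laurent expansion of $X_m$ at 0.

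For $1\le r\le\kappa$ and $\mathbf m\in\{0,\dots,E-1\}^r$, put $\mathbf w^{\mathbf m}=w_1^{m_1}\cdots w_r^{m_r}$. Multiplying $r$ copies of (20), with $i=i_0+jq$, gives

$$Z_i(w_1)\cdots Z_i(w_r)=\sum_{\mathbf m}(\mathbf w^{q\mathbf m})^j\,\mathbf w^{i_0\mathbf m}\,X_{m_1}(w_1)\cdots X_{m_r}(w_r).$$

For $0\le j<E^r$, this is a Vandermonde system with distinct nodes $\mathbf w^{q\mathbf m}$. Solving it gives

$$X_{m_1}(w_1)\cdots X_{m_r}(w_r)=\sum_{i\in\Pi}A_{\mathbf m,i}(\mathbf w)\,Z_i(w_1)\cdots Z_i(w_r). \tag{22}$$

Each $A_{\mathbf m,i}$ is a fixed integer Laurent polynomial divided by a product of differences of monomials.

Expand (22) in the field of iterated Laurent series in $w_1,\dots,w_r$. Up to a signed monomial, each factor of a denominator is $1-\mathbf w^{\mathbf v}$ with $\mathbf v$ lexicographically positive, and its inverse is a geometric series. Some linear form is positive on all the finitely many vectors $\mathbf v$. Hence only the first $\mathcal O(n)$ terms of each geometric series affect an exponent of size $\mathcal O(n)$. The coefficients of $A_{\mathbf m,i}$ at such exponents are therefore integers of size $n^{\mathcal O(1)}$, computable in polynomial time.

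Taking the coefficient of $w_1^{l_1}\cdots w_r^{l_r}$ in (22) expresses the monomial $X_{m_1,l_1}\cdots X_{m_r,l_r}$ as a sum of functions of the individual $Z_i$. Sum over the monomials of $\Omega$, and assign its constant term to one index. This proves (21).

*The lists.* Enumerate all integers $h_{\Pi,i}$, within the bound on the $\Theta_{\Pi,i}$, that satisfy $\sum_{i\in\Pi}h_{\Pi,i}=0$ for every $\Pi$. The number of pairs $(\Pi,i)$ is constant, so there are $n^{\mathcal O(1)}$ choices. For each choice, set

$$\mathcal Z_i=\{Z(P):\ Z\text{ legal},\ \Theta_{\Pi,i}(Z)=h_{\Pi,i}\text{ for all }\Pi\ni i\}.$$

These sets are computed by running through all legal polynomials. If $\Omega(X)=0$, take $h_{\Pi,i}=\Theta_{\Pi,i}(Z_i)$ and $U(v)=\sum_mX_m(P)v^m$. This proves property 1).

*Property 2).* Suppose that more than $\gamma L$ indices satisfy (16), with $z_i=Z_i(P)$. They contain a progression $\Pi$ of length $E^\kappa>E$.

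Take any $E+1$ indices in $\Pi$. Let $C_i(w)$ be the signed maximal minors of the corresponding $(E+1)\times E$ matrix $(w^{im})$. They are nonzero integer polynomials, each with coefficients of total modulus at most $E!$. They satisfy $\sum_iC_i(w)w^{im}=0$ for $m<E$, so $\sum_iC_i(P)Y(P^i)=0$.

By (16), the integer $I=\sum_iC_i(P)z_i$ satisfies $|I/R|_{\mathbb T}\le C/(\sqrt nR)$. Also $|I|\le CR/n$. For large $n$, these bounds force $I=0$.

The integer polynomial $\sum_iC_iZ_i$ thus vanishes at $P$. Its coefficients have modulus at most $(E+1)!\,E2^b<P$. If it were nonzero, its lowest nonzero coefficient would be divisible by $P$, which is impossible. Hence $\sum_iC_iZ_i=0$ identically.

Now solve (20) for $X_m\in\mathbb Q(w)$, using the first $E$ indices of $\Pi$. The identities just proved show that (20) also holds at every other index of $\Pi$. By (21), $\Omega(X)=\sum_{i\in\Pi}h_{\Pi,i}=0$. Therefore $\Phi$ has a Boolean zero. ∎
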